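# More Samples, Same Maxima: The Landscape of Importance-Weighted Linear VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lucas et al. (2019) showed that training a linear variational autoencoder (VAE) with the ELBO creates no local maxima beyond those of probabilistic PCA (pPCA). The ELBO is the one-sample member of the family of importance-weighted and Rényi bounds, whose other members have no known closed form even in the linear model. We prove that for every number of samples $K$ and every Rényi order $\alpha\in[0,1)$, each stationary point of the bound is a global maximum or a strict saddle. The maxima have exact posteriors and recover the individual principal components. The encoder may be a deep network with input-dependent variances, provided that its last layer has linear access to the data. Without this proviso, a two-layer linear encoder already has spurious collapsed maxima. For the linear VAE we also show that, on bounded sets, $\varepsilon$-approximate second-order stationary points are $O((1+\log K)^{4/3}\varepsilon^{1/3})$-optimal. Our main tool is a concavity theorem for importance-weighted bounds that holds at every finite $K$.

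## 1 Introduction

A variational autoencoder (Kingma and Welling, 2014; Rezende et al., 2014) is trained on a lower bound of its log marginal likelihood. When training ends with unused latent variables, either the model or the bound could be responsible. Lucas et al. (2019) separated these explanations for the linear VAE, whose generative model is pPCA. Their Theorem 1 states that the evidence lower bound (ELBO) adds no local maxima to those of the likelihood.

A standard response to unused latent variables is to tighten the bound by averaging $K$ importance weights, as in the importance-weighted autoencoder (IWAE) of Burda et al. (2016). Does the theorem survive this change? Tightness alone does not answer the question, since a function lying between two well-behaved objectives can have many local maxima. The existing proofs do not answer it either. They solve for the optimal encoder and then work with a formula for the remaining gap. For $K\ge2$ the integrand contains a log-sum-exp, which is convex in the log weights. It is then unclear whether even the encoder has a unique stationary point when the decoder is fixed.

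We answer the question for every $K$. Our contributions are as follows.

- We prove that importance-weighted bounds are concave in any parameter that enters the target in a jointly log-concave way (Lemma 2). A change of variables makes this apply to the log-variances of a Gaussian encoder as well as to its mean.
- We prove that every second-order stationary point of the bound is a global maximum (Theorem 1). This holds for all $K$ and $\alpha$, for any data spectrum, for fixed or learned observation noise, and for deep encoders with a skip connection. The theorem of Lucas et al. follows by taking $K=1$ and a linear encoder.
- We give a quantitative version in which the dependence on $K$ is polylogarithmic (Theorem 2).
- We show that neither the second-order condition nor the condition on the encoder can be dropped (Propositions 1 and 2). The latter example confirms a possibility that Lucas et al. left open for deep linear encoders.

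## 2 Preliminaries

**Probabilistic PCA.** The data $x_1,\dots,x_N\in\mathbb R^n$ are centered. As in the analysis of Lucas et al., the decoder bias is fixed at the sample mean. The covariance $S=\frac1N\sum_i x_ix_i^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. For $k\le n$, the model is
$$p(z)=\mathcal N(0,I_k),\qquad p(x\mid z)=\mathcal N(Wz,\sigma^2I_n).$$
Put $\tau=\log\sigma^2$, $C=WW^\top+\sigma^2I$, $M=W^\top W+\sigma^2I$ and $\Sigma=\sigma^2M^{-1}$. The posterior is $\mathcal N(M^{-1}W^\top x,\Sigma)$, and the average log marginal likelihood is
$$\ell(W,\tau)=-\tfrac12\left(n\log2\pi+\log\det C+\operatorname{tr}(C^{-1}S)\right).$$
The noise may be fixed or learned. In the first case, maximizing $\ell$ means maximizing over $W$ alone.

**Encoders.** Given features $h(x)$, which may be computed by any trainable network, let
$$q(z\mid x)=\mathcal N\big(Vh(x),\ \operatorname{diag}\exp(c+Bh(x))\big).$$
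The matrix $B$ is either learned or fixed at zero. The *linear VAE* has $h(x)=x$ and $B=0$. We say that the features *span the data* if some matrix $A$ satisfies $x_i=Ah(x_i)$ for all $i$.

**Importance-weighted bounds.** For $K\ge1$, $\alpha\in[0,1)$ and $\gamma=1-\alpha$, define
$$\mathcal L=\frac1N\sum_{i=1}^N\frac1\gamma\,\mathbb E\log\frac1K\sum_{j=1}^K\left(\frac{p(x_i,z_j)}{q(z_j\mid x_i)}\right)^{\gamma},\qquad z_j\overset{\text{iid}}{\sim}q(\cdot\mid x_i).\tag{1}$$
This is the ELBO for $K=1$, the IWAE bound for $\alpha=0$, and the VR-IWAE bound in general (Li and Turner, 2016; Daudel et al., 2023).

**Stationary points and collapse.** Derivatives are taken in the learned entries of $(W,\tau,V,B,c)$, with the features held fixed. A point is *$\varepsilon$-second-order stationary* if $\|\nabla\mathcal L\|\le\varepsilon$ and $\nabla^2\mathcal L\preceq\varepsilon I$. We omit $\varepsilon$ when it is zero. A *strict saddle* is a stationary point whose Hessian has a positive eigenvalue. A latent coordinate is *collapsed* if its variational distribution equals the prior at every data point.

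## 3 Related Work

Tipping and Bishop (1999) classified the stationary points of pPCA. The results closest to ours are Theorem 1 of Lucas et al. (2019) and an independent result in the updated version of Dai et al. (2017). The latter optimizes out the encoder and shows that, for fixed noise, all local optima of the resulting ELBO are global. Both works concern $K=1$. We borrow from Lucas et al. the idea of rotating the decoder, which changes the gap and preserves the likelihood.

Wang and Ziyin (2022) found the global optima of linear $\beta$-VAEs and determined when the origin is a saddle. Dang et al. (2023) treated conditional and hierarchical linear VAEs. Dai et al. (2020) showed that a slightly nonlinear decoder can have bad collapsed optima, so some restriction on the decoder is needed. Wang et al. (2026) proved a strict saddle property for a formulation of heteroscedastic pPCA. These results do not concern multi-sample bounds.

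For multi-sample bounds, Rainforth et al. (2018) studied gradient noise, and Daudel et al. (2023) and Chérief-Abdellatif et al. (2025) studied asymptotics. Jiang et al. (2026) optimized the IWAE bound in the Bures–Wasserstein geometry. Surendran et al. (2025) gave rates at which IWAE training reaches a small gradient. Our question is whether stationarity implies optimality at a fixed finite $K$, and we know of no earlier answer for $K\ge2$.

Concavity of the Gaussian ELBO for log-concave targets is known (Challis and Barber, 2013). Lemma 2 lies between the one-sample case and the theorem of Prékopa (1973) on marginals. Its proof combines that theorem with the Gumbel-max identity (see Hazan and Jaakkola, 2012) and the formula of Rockafellar and Uryasev (2000) for tail averages.

Three further devices come from elsewhere. Logarithmic coordinates are used to study dilations by Cordero-Erausquin et al. (2004). Log-majorization is a standard route to convexity on positive definite matrices (Sra and Hosseini, 2015). Levin et al. (2025) study in general how second-order conditions in a parametrization yield first-order conditions in the underlying space.

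## 4 Analysis of the importance-weighted VAE

We first recall the maxima of pPCA. We then establish convexity properties of the gap $\ell-\mathcal L$, and use them to show that the gap vanishes at every second-order stationary point.

### 4.1 The maxima of probabilistic PCA

Write a singular value decomposition $W=\sum_{j\le k}l_ju_jv_j^\top$ with $l_1\ge\dots\ge l_k\ge0$, and put $m_j=\sigma^2+l_j^2$. The next lemma is essentially due to Tipping and Bishop (1999). Appendix A proves it in the form we need.

**Lemma 1.** *For fixed $\tau$, the matrix $W$ maximizes $\ell(\cdot,\tau)$ if and only if*
$$Su_j=m_ju_j\ \text{ whenever }l_j>0,\qquad u^\top Su\le m_k\ \text{ for all unit }u\text{ with }W^\top u=0.\tag{2}$$
*In that case $m_j=\max(\lambda_j,\sigma^2)$. The function $P(\tau)=\max_W\ell(W,\tau)$ is concave and differentiable, and $P'(\tau)=\partial_\tau\ell(W,\tau)$ at every maximizing $W$.*

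### 4.2 Convexity of the gap

The following result does not require Gaussian distributions.

**Lemma 2.** *Let $q>0$ be a log-concave probability density on $\mathbb R^k$. Let $p(y,u)>0$ be jointly log-concave on $\mathbb R^d\times\mathbb R^k$, with $\mathbb E_q|\log(p(y,u)/q(u))|<\infty$ for each $y$. For every $K\ge1$ and $\gamma\in(0,1]$, the function*
$$\mathcal B(y)=\frac1\gamma\,\mathbb E\log\frac1K\sum_{j=1}^K\left(\frac{p(y,u_j)}{q(u_j)}\right)^\gamma,\qquad u_j\overset{\text{iid}}{\sim}q,$$
*is concave. It is strictly concave if $\log q$ and every $\log p(\cdot,u)$ are strictly concave.*

*Proof (sketch).* Adding Gumbel noise to the log weights turns $\mathcal B$ into an expected maximum of independent variables. This expectation is a positive mixture of upper tail averages of a single variable. Prékopa's theorem implies that each tail average is concave in $y$. Appendix B.1 gives the full proof. ∎

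To apply the lemma, define the gap between two Gaussians by
$$\Delta(\mu,Q,\Sigma)=-\frac1\gamma\,\mathbb E\log\frac1K\sum_{j=1}^K\left(\frac{\mathcal N(z_j;0,\Sigma)}{\mathcal N(z_j;\mu,Q)}\right)^\gamma,\qquad z_j\overset{\text{iid}}{\sim}\mathcal N(\mu,Q).$$
Let $D_i$ be the encoder covariance at $x_i$, and let $\mu_i$ be the encoder mean minus the posterior mean. Factoring $p(x_i)$ out of (1) gives
$$\mathcal L=\ell-\Gamma,\qquad\Gamma=\frac1N\sum_i\Delta(\mu_i,D_i,\Sigma).\tag{3}$$

**Lemma 3.** *The following hold for all $K$ and $\alpha$.*

*(a) $\Delta$ is smooth and nonnegative, $\Delta(0,\Sigma,\Sigma)=0$, and $\Delta(T\mu,TQT^\top,T\Sigma T^\top)=\Delta(\mu,Q,\Sigma)$ for invertible $T$. On any compact set, its first and second derivatives are $O((1+\log K)^2)$, uniformly in $\alpha$.*

*(b) $\Delta$ is strictly convex in $\mu$, with its minimum at $\mu=0$.*

*(c) $\Delta(0,Q,\Sigma)=F(s)$, where $s$ lists the logarithms of the eigenvalues of $\Sigma^{-1}Q$ and $F$ is permutation invariant and strictly convex. Moreover, $\nabla_Q\Delta(0,Q,\Sigma)=0$ only if $Q=\Sigma$.*

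*(d) For every $\Sigma\succ0$, the function $c\mapsto\Delta(0,\operatorname{diag}(e^c),\Sigma)$ is strictly convex.*

The proof is in Appendix B.2. In part (d), $\Sigma$ need not be diagonal, so the encoder may be unable to match the posterior.

### 4.3 Every bound recovers pPCA

**Theorem 1.** *Let $K\ge1$ and $\alpha\in[0,1)$, with $\sigma^2$ fixed or learned. At any parameter value where the features span the data, the following are equivalent.*

1. *The point is second-order stationary for $\mathcal L$.*
2. *The decoder maximizes the pPCA likelihood globally, and $q(\cdot\mid x_i)=p(\cdot\mid x_i)$ for all $i$.*
3. *The point maximizes $\mathcal L$ globally.*

*In particular, every such local maximum is global, and every other such stationary point is a strict saddle.*

*Proof (sketch).* By Lemma 3(b) and (d), a stationary encoder has exact means and uses the same covariance $D$ at all data points. Rotating the decoder has the same effect on the gap as replacing $D$ by $RDR^\top$. The first- and second-order conditions along these rotations force $D$ to be stationary among all covariance matrices, so $D=\Sigma$ by Lemma 3(c). Finally, condition (2) can be tested along directions in which the gap stays zero to second order. Appendix C gives the full proof. ∎

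Statement 2 involves neither $K$ nor $\alpha$. Hence the identifiability that Lucas et al. found for the ELBO holds at every finite sample size, although the likelihood itself is rotation invariant.

**Corollary 1.** *At the maxima in Theorem 1, the columns of $W$ are, up to order, $\sqrt{(\lambda_j-\sigma^2)_+}\,u_j$ for $j\le k$, where the $u_j$ are orthonormal and $Su_j=\lambda_ju_j$. Exactly $\#\{j\le k:\lambda_j\le\sigma^2\}$ coordinates are collapsed.*

*Proof.* The posterior covariance is diagonal, so $W$ has orthogonal columns. We may therefore take the $v_j$ to be coordinate vectors and apply Lemma 1. A coordinate with column $w$ has posterior mean $w^\top x/(\sigma^2+\|w\|^2)$ and variance $\sigma^2/(\sigma^2+\|w\|^2)$. It is collapsed exactly when $w=0$. ∎

The bound does have stationary points with a positive gap, so the Hessian condition is needed.

**Proposition 1.** *For every $K$ and $\alpha$, there is a linear VAE with $n=k=2$ that has a stationary point at which $\mathcal L<\ell$.*

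As $K$ grows, the bound becomes less sensitive to the encoder. One might therefore worry that approximate stationarity says little about optimality. In terms of the objective value, the loss is at most polylogarithmic.

**Theorem 2.** *Consider the linear VAE and a compact set $\Theta$ of its parameters. If $\sigma^2$ is learned, assume $k<n$ and $\lambda_{k+1}>0$, so that $\ell$ has a maximum. There is a constant $C_0$, independent of $K$, $\alpha$ and $\varepsilon\in(0,1]$, such that every $\varepsilon$-second-order stationary point in $\Theta$ satisfies*
$$\max\ell-\mathcal L\le C_0\,(1+\log K)^{4/3}\,\varepsilon^{1/3}.$$

The left side is the sum of the likelihood deficit and the variational gap, so both are small. The proof is in Appendix D. Appendix E.1 shows that when $S\succ0$ the superlevel sets of $\mathcal L$ are compact. For fixed $K$ and $\alpha$, Theorem 2 then applies along any ascent method, from any initialization.

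## 5 Deep encoders

Theorem 1 places no restriction on the depth, width or activations of the feature network. It needs no differentiability in that network's weights, because a local maximum over all weights remains one when the features are frozen.

If the last layer receives a skip connection, so that $h(x)=(x,f(x))$ for a network $f$, then the features span the data at every parameter value. All local maxima of the deep model are then global. Without a skip connection, the theorem still applies wherever the span condition holds, for example when $h(x_1),\dots,h(x_N)$ are linearly independent.

Lucas et al. (2019, Section 6.1) remarked that a deep linear encoder may add stationary points, possibly including maxima. Such maxima do occur, even when the encoder can represent the optimum.

**Proposition 2.** *Let $n=2$, $k=1$, $\sigma^2=1$ and $B=0$, and let the encoder mean be $v\,b^\top x$ with $v\in\mathbb R$ and $b\in\mathbb R^2$ both learned. For every $K$ and $\alpha$, there is a data set on which $\mathcal L$ has a collapsed local maximum that is not global. Its decoder is a strict saddle of $\ell$.*

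Both propositions are proved in Appendix E.

## 6 Discussion

With a linear Gaussian decoder and features that span the data, all the bounds (1) have the same local maxima, and these are the maximum likelihood solutions with exact posteriors. Raising $K$ neither traps training in new maxima nor revives a collapsed coordinate at a maximum. Theorem 1 also holds for convex combinations of the bounds, such as the CIWAE objective of Rainforth et al. (2018), because averaging preserves the properties in Lemma 3 that its proof uses.

Our results concern the objective and do not address the variance of its gradient estimators. We do not claim that the exponents in Theorem 2 are optimal. For the Bernoulli version of pPCA, Lemma 2 gives concavity in the encoder mean, but it does not determine the joint landscape.

## Appendix A: Stationary points of pPCA

Since $\nabla_W\ell=C^{-1}(S-C)C^{-1}W$ and $Cu_j=m_ju_j$,
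$$(\nabla_W\ell)\,v_j=\frac{l_j}{m_j}\,C^{-1}(S-m_jI)u_j.\tag{4}$$
The Woodbury identity gives
$$-2\ell=n\log2\pi+(n-k)\tau+\log\det M+\sigma^{-2}\big(\operatorname{tr}S-\operatorname{tr}(M^{-1}W^\top SW)\big).$$
Let $u$ be a unit vector with $W^\top u=0$. Along $W+tuv_k^\top$, the matrix $M$ becomes $M+t^2v_kv_k^\top$. Expanding in the basis $(v_j)$ yields
$$\frac{d^2}{dt^2}\Big|_{t=0}\ell(W+tuv_k^\top,\tau)=\frac{1}{\sigma^2m_k}\left(u^\top Su-m_k-\frac{l_k^2}{m_k}\,(u_k^\top Su_k-m_k)\right).\tag{5}$$

*Proof of Lemma 1.* For fixed $\tau$, we have $\ell\to-\infty$ as $\|W\|\to\infty$, so a maximizer exists. Every maximizer satisfies (2), by (4) and (5).

Conversely, suppose that $W$ has rank $r$ and satisfies (2). Then $m_1,\dots,m_r$ are the $r$ largest eigenvalues of $S$, and they exceed $\sigma^2$. If $r<k$, the other eigenvalues are at most $m_k=\sigma^2$. Thus $m_j=\max(\lambda_j,\sigma^2)$. With $\phi_j(t)=t+\lambda_je^{-t}$, we obtain
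$$-2\ell(W,\tau)=n\log2\pi+\sum_{j\le k}\min_{t\ge\tau}\phi_j(t)+\sum_{j>k}\phi_j(\tau).\tag{6}$$
This value is the same for every $W$ satisfying (2), so all such $W$ are maximizers.

The terms in the two sums have derivatives $(1-\lambda_je^{-\tau})_+$ and $1-\lambda_je^{-\tau}$, which are continuous and nondecreasing. Hence $P$ is concave and differentiable. If $W$ is a maximizer at $\tau$, then $P-\ell(W,\cdot)$ is nonnegative and vanishes at $\tau$. Its derivative therefore vanishes there too. ∎

The proof applies to any positive semidefinite $S$. If $\lambda_{k+1}>0$, then (6) gives $-2P(\tau)\ge n\tau+\lambda_{k+1}e^{-\tau}$, so $P$ attains its maximum.

## Appendix B: Concavity of importance-weighted bounds

We use two forms of the Prékopa–Leindler inequality (Prékopa, 1973).

- If nonnegative integrable functions satisfy $f(\frac{u_0+u_1}2)\ge\sqrt{f_0(u_0)f_1(u_1)}$ for all $u_0,u_1$, then $\int f\ge(\int f_0\int f_1)^{1/2}$.
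- Marginals and convolutions of log-concave functions are log-concave.

### B.1 Proof of Lemma 2

For $K=1$, the function $\mathcal B$ is an average of concave functions, which are strictly concave under the additional hypotheses. Assume $K\ge2$.

**Step 1: Reduction to tail averages.** Let $\xi,\xi_1,\dots,\xi_K$ be independent standard Gumbel variables. For real $a_j$, the variable $\max_j(a_j+\xi_j)$ has the law of $\xi+\log\sum_je^{a_j}$. Put
$$X=\gamma\log\frac{p(y,u)}{q(u)}+\xi,\qquad u\sim q\text{ independent of }\xi,$$
and let $X_1,\dots,X_K$ be independent copies of $X$. Then
$$\gamma\mathcal B(y)=\mathbb E\max_jX_j-\log K-\mathbb E\xi.$$
Let $\chi_y$ be the quantile function of the integrable variable $X$, and set $\mathcal T_a(y)=\int_{1-a}^1\chi_y(r)\,dr$. By Fubini's theorem,
$$\mathbb E\max_jX_j=\int_0^1Kr^{K-1}\chi_y(r)\,dr=K(K-1)\int_0^1(1-a)^{K-2}\,\mathcal T_a(y)\,da.$$
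It suffices to prove that $\mathcal T_a$ is concave, or strictly concave, for each $a\in(0,1)$.

Define $\Psi(y,t)=\mathbb E(X-t)_+$. We have $\mathcal T_a(y)-at=\int_{1-a}^1(\chi_y-t)\le\int_0^1(\chi_y-t)_+$, with equality at $t=\chi_y(1-a)$. This gives the Rockafellar–Uryasev formula
$$\mathcal T_a(y)=\min_{t\in\mathbb R}\{at+\Psi(y,t)\}.\tag{7}$$

**Step 2: $\Psi$ is jointly log-concave.** Let
$$J(s)=\mathbb E(s+\xi)_+=\int_{-\infty}^s(1-\exp(-e^r))\,dr,\qquad\varphi=\log J.$$
The function $J$ is the convolution of $s\mapsto s_+$ with the log-concave density of $-\xi$. So $\varphi$ is concave, and it is strictly increasing. Also,
$$e^{-s}J(s)=\int_0^1\frac{1-\exp(-re^s)}{re^s}\,dr$$
is strictly decreasing in $s$, and hence so is $\varphi(s)-s$. Consider
$$\Phi(b_1,b_2,t)=b_1+\varphi\big(\gamma(b_2-b_1)-t\big).$$
This function is concave and strictly increasing in $b_2$. It is also strictly increasing in $b_1$. Indeed, with $s=\gamma(b_2-b_1)-t$ it equals $(1-\gamma)b_1+\gamma b_2-t+(\varphi(s)-s)$, and $\gamma\le1$. It follows that
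$$f_{y,t}(u)=\exp\Phi\big(\log q(u),\log p(y,u),t\big)$$
is jointly log-concave in $(y,t,u)$. Since $\Psi(y,t)=\int f_{y,t}(u)\,du$, the finite function $\log\Psi$ is concave.

**Step 3: Strictness.** Assume the additional hypotheses, and take $(y_0,t_0)$ and $(y_1,t_1)$ with $y_0\ne y_1$. Write $f_0,f_1,f_{1/2}$ for the integrands at these two points and at their midpoint. For all $u_0,u_1$,
$$f_{1/2}\left(\tfrac{u_0+u_1}2\right)>\sqrt{f_0(u_0)f_1(u_1)}.$$
Strictness comes from $\log q$ if $u_0\neq u_1$, and from $\log p(\cdot,u_0)$ otherwise.

Positive integrable log-concave functions are continuous and vanish at infinity. Thus the supremum $f^*(u)=\sup_w\sqrt{f_0(u+w)f_1(u-w)}$ is attained, and $f^*<f_{1/2}$ everywhere. The function $f^*$ is lower semicontinuous, hence measurable, and
$$\int f_{1/2}>\int f^*\ge\Big(\int f_0\int f_1\Big)^{1/2}.$$
So $\log\Psi$ is not affine on any segment along which $y$ varies.

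**Step 4: Supporting hyperplanes.** Fix $y_0$, and let $t_0$ attain the minimum in (7). Let $(\nu,-m)$ be a supergradient of $\log\Psi$ at $(y_0,t_0)$. Since $\Psi$ is strictly decreasing in $t$, we have $m>0$. Given $y$, choose $t=t_0+\langle\nu,y-y_0\rangle/m$. The supergradient inequality gives $\Psi(y,t)\le\Psi(y_0,t_0)$, so (7) yields
$$\mathcal T_a(y)\le\mathcal T_a(y_0)+\frac am\langle\nu,y-y_0\rangle.$$
Thus $\mathcal T_a$ has an affine majorant touching it at every point, and it is concave. Under the additional hypotheses, Step 3 makes the inequality strict for $y\ne y_0$, which gives strict concavity. ∎

### B.2 Proof of Lemma 3

**(a)** Let $w_j$ be the density ratios in the definition of $\Delta$. Since $\mathbb Ew_j=1$, Jensen's inequality gives $-\Delta\le\gamma^{-1}\log\mathbb Ew_1^\gamma\le0$. The ratios equal one when the two Gaussians coincide, and they are unchanged by the substitution $z\mapsto Tz$.

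Write $z_j=\mu+Q^{1/2}\zeta_j$ with $\zeta_j$ standard normal. Then $a_j=\log w_j$ is a quadratic polynomial in $\zeta_j$ whose coefficients are smooth in $(\mu,Q,\Sigma)$. Let $\pi_j=e^{\gamma a_j}/\sum_le^{\gamma a_l}$. The first two directional derivatives of $\gamma^{-1}\log\sum_je^{\gamma a_j}$ are
$$\sum_j\pi_ja_j'\qquad\text{and}\qquad\sum_j\pi_ja_j''+\gamma\operatorname{Var}_\pi(a').$$
On compact sets both are $O(1+\max_j\|\zeta_j\|^4)$. A Gaussian tail bound and a union bound give $\mathbb E\max_j\|\zeta_j\|^4=O((1+\log K)^2)$. Higher derivatives are likewise bounded by polynomials in the $\|\zeta_j\|$, so we may differentiate under the expectation to all orders.

**(b)** Apply Lemma 2 with $q(u)=\mathcal N(u;0,Q)$ and $p(\mu,u)=\mathcal N(u+\mu;0,\Sigma)$. This gives strict convexity. Taking $T=-I$ in (a) shows that $\Delta$ is even in $\mu$, so the minimum is at zero.

**(c)** Choose $T$ with $\Sigma=TT^\top$ and $Q=T\operatorname{diag}(e^s)T^\top$. By (a), $\Delta(0,Q,\Sigma)$ equals $F(s):=\Delta(0,\operatorname{diag}(e^s),I)$, and $F$ is permutation invariant. For a sample with coordinates $e^{s_a/2}\zeta_a$, the log weight is
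$$\tfrac12\sum_{a=1}^k\big(s_a-(e^{s_a}-1)\zeta_a^2\big).$$
The vector $u$ with coordinates $u_a=\log\zeta_a^2$ has the strictly log-concave density
$$q_0(u)=\prod_{a=1}^k(2\pi)^{-1/2}\exp\big(\tfrac12u_a-\tfrac12e^{u_a}\big).$$
The log weight above is exactly $\log(q_0(u+s)/q_0(u))$. Lemma 2 with $p(s,u)=q_0(u+s)$ shows that $F$ is strictly convex. As $F\ge0=F(0)$, its only stationary point is $0$. If $\nabla_Q\Delta(0,Q,\Sigma)=0$, then varying $s$ with $T$ fixed gives $\nabla F(s)=0$. Hence $s=0$ and $Q=\Sigma$.

**(d)** Let $D_0,D_1$ be positive diagonal matrices, and put $D_{1/2}=(D_0D_1)^{1/2}$. Let $s_\iota$ list the log eigenvalues of $\Sigma^{-1}D_\iota$ in decreasing order, and put $Y_\iota=\Sigma^{-1/2}D_\iota^{1/2}$. The log singular values of $Y_\iota$ are $s_\iota/2$. Those of the positive definite matrix $Y_0Y_1^\top=\Sigma^{-1/2}D_{1/2}\Sigma^{-1/2}$ are $s_{1/2}$.

Horn's inequality (Horn and Johnson, 1991, Theorem 3.3.4) states that the decreasingly ordered singular values of $k\times k$ matrices satisfy $\prod_{j\le r}\mathrm{sv}_j(XY)\le\prod_{j\le r}\mathrm{sv}_j(X)\,\mathrm{sv}_j(Y)$, with equality for $r=k$. So $s_{1/2}$ is majorized by $\bar s=(s_0+s_1)/2$. Equivalently, it is a convex combination of permutations of $\bar s$. By (c),
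$$F(s_{1/2})\le F(\bar s)\le\tfrac12\big(F(s_0)+F(s_1)\big).$$
If both inequalities are equalities, strict convexity forces $s_0=s_1=s_{1/2}$. Comparing traces then gives
$$0=\operatorname{tr}\big(\Sigma^{-1}(D_0+D_1-2D_{1/2})\big)=\operatorname{tr}\big(\Sigma^{-1}(D_0^{1/2}-D_1^{1/2})^2\big),$$
so $D_0=D_1$. The function is continuous and strictly midpoint convex, hence strictly convex. ∎

## Appendix C: Stationary points of the bound

We prove Theorem 1. Statement 2 implies statement 3 because $\mathcal L\le\ell$, with equality for exact posteriors. Statement 3 implies statement 1 because $\mathcal L$ is smooth. Now assume statement 1.

Write $h_i=h(x_i)$, and choose $A$ with $x_i=Ah_i$. Replace $V$ by the coordinate
$$E=V-M^{-1}W^\top A.$$
This is a diffeomorphism of the parameter space, so it preserves second-order stationarity. In (3) we now have $\mu_i=Eh_i$, and $\Gamma$ depends on the decoder only through $\Sigma$.

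**Step 1: The means are exact.** By Lemma 3(b), $\Gamma$ is convex in $E$, so the stationary $E$ minimizes it. The choice $E=0$ minimizes every summand, and each summand has a unique minimizing $\mu_i$. Therefore $Eh_i=0$ for all $i$.

**Step 2: The variances are shared.** There is nothing to prove if $B$ is fixed at zero. Otherwise, Step 1 and Lemma 3(d) show that $\Gamma$ is convex in $(B,c)$, so the stationary pair minimizes it. Compare it with $(0,c+B\bar h)$, where $\bar h=\frac1N\sum_ih_i$. By Jensen's inequality this pair is strictly better unless all the vectors $c+Bh_i$ coincide. Hence $D_i=D=\operatorname{diag}(d)$ for all $i$.

**Step 3: The covariance is exact.** Define
$$g(E,Q,\Sigma)=\frac1N\sum_i\Delta(Eh_i,Q,\Sigma),\qquad G=\nabla_Qg(E,D,\Sigma),$$
where $G$ is symmetric. The next identities hold whenever all $D_i$ equal $D$, and Appendix D will use them again. First,
$$-\partial_{c_a}\mathcal L=d_aG_{aa}.\tag{8}$$

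Fix $a\ne b$ and $\beta\in\mathbb R$. Let $R_t$ be the rotation of the $(a,b)$ coordinate plane that sends $e_a$ to $r_t=e_a\cos t+e_b\sin t$. Consider the curve
$$W\mapsto WR_t,\qquad E\mapsto R_t^\top E,\qquad d_a\mapsto d_a+\beta t,$$
where the last change is made through $c_a$. Along it $\ell$ is constant and $\Sigma$ becomes $R_t^\top\Sigma R_t$. By Lemma 3(a), the gap is $g(E,Q_t,\Sigma)$, where, with $\omega=d_a-d_b$,
$$Q_t=R_t(D+\beta te_ae_a^\top)R_t^\top=D+\omega(r_tr_t^\top-e_ae_a^\top)+\beta t\,r_tr_t^\top.$$
Put $Y=e_ae_b^\top+e_be_a^\top$. At $t=0$ we have $\dot Q=\omega Y+\beta e_ae_a^\top$ and $\ddot Q=2\omega(e_be_b^\top-e_ae_a^\top)+2\beta Y$. Therefore
$$-\mathcal L'(0)=2\omega G_{ab}+\beta G_{aa},\tag{9}$$
$$-\mathcal L''(0)=4\beta G_{ab}+2\omega(G_{bb}-G_{aa})+\nabla^2_Qg[\dot Q,\dot Q],\qquad\|\dot Q\|_F^2=2\omega^2+\beta^2.\tag{10}$$

At our point, (8) shows that $G$ has zero diagonal, and (9) gives $\omega G_{ab}=0$. Suppose $G_{ab}\ne0$. Then $\omega=0$, and (10) reads $-\mathcal L''(0)=4\beta G_{ab}+O(\beta^2)$. A small $\beta$ of sign opposite to $G_{ab}$ makes $\mathcal L''(0)>0$, contradicting statement 1. Hence $G=0$. Step 1 and Lemma 3(c) now give $D=\Sigma$, so every posterior is exact.

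**Step 4: The decoder is optimal.** The nonnegative function $\Gamma$ vanishes at our point, so its gradient vanishes too. Thus $\nabla\ell=0$, and (4) gives the first condition in (2).

Take a unit vector $u$ with $W^\top u=0$, and move along $W+tuv_k^\top$ with $\tau,E,B,c$ fixed. Then $\Sigma$ changes by $O(t^2)$, so $\Gamma=O(t^4)$. Consequently $\ell''(0)=\mathcal L''(0)\le0$, and (5) gives the second condition in (2).

By Lemma 1, $W$ maximizes $\ell(\cdot,\tau)$. If $\tau$ is learned, then also $P'(\tau)=\partial_\tau\ell=0$, and concavity shows that $\tau$ maximizes $P$. This proves statement 2. ∎

## Appendix D: Approximate stationary points

We prove Theorem 2, using the notation of Appendix C with $h_i=x_i$ and $A=I$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the data, $k$, $\Theta$ and, if it is fixed, $\sigma^2$.

By Lemma 3(a), there is $H$ with $1\le H\lesssim(1+\log K)^2$ that bounds the first two derivatives of $g$ on a fixed compact neighborhood of all triples $(E,D,\Sigma)$ and $(0,D,\Sigma)$ arising from $\Theta$. Set
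$$\eta=\sqrt{H\varepsilon},\qquad\vartheta=(\varepsilon/H)^{1/6}\le1,\qquad\delta=H^{2/3}\varepsilon^{1/3}=\eta/\vartheta=H\vartheta^2.$$
Then $\varepsilon\le\eta\le\delta$, and we must show that $\max\ell-\mathcal L\lesssim\delta$. Every parameter curve used below has bounded velocity and acceleration at $t=0$ in the original coordinates. Along it, therefore, $|\mathcal L'(0)|\lesssim\varepsilon$ and $\mathcal L''(0)\le O(\varepsilon)$.

**Step 1: The gradients of $g$ and $\ell$ are small.** Varying $E$, and using (8) and (9) with $\beta=0$, gives
$$\|\nabla_Eg\|+|G_{aa}|+|\omega G_{ab}|\lesssim\varepsilon.$$
Take $\beta=-G_{ab}/H\in[-1,1]$ in (10). This yields
$$-O(\varepsilon)\le-4G_{ab}^2/H+H\big(2\omega^2+G_{ab}^2/H^2\big),$$
so $G_{ab}^2\lesssim H^2\omega^2+H\varepsilon$. Multiplying by $G_{ab}^2$ gives $G_{ab}^4\lesssim\eta^4+\eta^2G_{ab}^2$. Hence $\|G\|\lesssim\eta$.

Differentiating the invariance in Lemma 3(a) at $T=I$ gives
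$$(\nabla_Eg)E^\top+2GD+2(\nabla_\Sigma g)\Sigma=0.$$
Thus $\|\nabla_\Sigma g\|\lesssim\eta$, and (3) implies $\|\nabla\ell\|\lesssim\eta$.

**Step 2: The gap is small.** By Lemma 3(b), the function $\rho(Q)=g(E,Q,\Sigma)-g(0,Q,\Sigma)$ is nonnegative, and $\rho(D)\le\langle\nabla_Eg,E\rangle\lesssim\varepsilon$. A short step of length $t$ from $D$ against $\nabla\rho(D)$ gives
$$0\le\rho(D)-t\|\nabla\rho(D)\|+Ht^2.$$
Taking $t$ to be a small constant multiple of $\sqrt{\varepsilon/H}$ shows that $\|\nabla\rho(D)\|\lesssim\eta$. Therefore $\|\nabla_Q\Delta(0,D,\Sigma)\|\lesssim\eta$.

In the proof of Lemma 3(c) with $Q=D$, both $T$ and $s$ are bounded over $\Theta$. So $\|\nabla F(s)\|\lesssim\eta$, and convexity gives $F(s)\le\langle\nabla F(s),s\rangle\lesssim\eta$. Hence
$$\Gamma=\rho(D)+F(s)\lesssim\eta.\tag{11}$$

**Step 3: Condition (2) nearly holds.** Let $r$ be the number of singular values $l_j$ exceeding $\vartheta$, and put $\widetilde W=\sum_{j\le r}l_ju_jv_j^\top$. Let $\widetilde C$ and $\widetilde m_k$ be the corresponding quantities for $\widetilde W$. By (4) and Step 1,
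$$\|(S-m_jI)u_j\|\lesssim\eta/\vartheta=\delta\qquad(j\le r).\tag{12}$$

Let $u$ be a unit vector orthogonal to $u_1,\dots,u_r$, so that $\|W^\top u\|\le\vartheta$. Move along $W+tuv_k^\top$ with $\tau,E,c$ fixed. Then $\|\dot\Sigma\|\lesssim\vartheta$ and $\|\ddot\Sigma\|\lesssim1$, so $|\Gamma''(0)|\lesssim H\vartheta^2+\eta\lesssim\delta$. It follows that $\ell''(0)\le O(\delta)$.

The same bound holds along $\widetilde W+tuv_k^\top$. This is immediate if $r=k$. If $r<k$, the model covariances along the two lines are
$$C+tl_k(uu_k^\top+u_ku^\top)+t^2uu^\top\qquad\text{and}\qquad\widetilde C+t^2uu^\top.$$
Here $l_k\le\vartheta$ and $\|C-\widetilde C\|\lesssim\vartheta^2$. Since $\ell$ is a smooth function of the covariance, the two second derivatives differ by $O(\vartheta^2)$, which is $O(\delta)$.

Applying (5) at $\widetilde W$, together with (12) when $r=k$, gives
$$u^\top Su\le\widetilde m_k+O(\delta).\tag{13}$$

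**Step 4: Perturbing the data covariance.** Define $\widetilde S\succeq0$ as follows. For $j\le r$, set $\widetilde Su_j=m_ju_j$. On the orthogonal complement of these vectors, take the compression of $S$ and lower every eigenvalue above $\widetilde m_k$ to $\widetilde m_k$. By (12) and (13), $\|\widetilde S-S\|\lesssim\delta$.

Let $\widetilde\ell$ and $\widetilde P$ be defined using $\widetilde S$. The pair $(\widetilde W,\widetilde S)$ satisfies (2) exactly, so $\widetilde P(\tau)=\widetilde\ell(\widetilde W,\tau)$. If $\tau$ is learned, Lemma 1 and Step 1 also give
$$|\widetilde P'(\tau)|=|\partial_\tau\widetilde\ell(\widetilde W,\tau)|\le|\partial_\tau\ell(W,\tau)|+O(\delta)\lesssim\delta.$$
Fix a maximizer $(W^*,\tau^*)$ of $\ell$, with $\tau^*=\tau$ if the noise is fixed. Since $\ell$ is affine in $S$ and $\widetilde P$ is concave,
$$\ell(W^*,\tau^*)\le\widetilde P(\tau^*)+O(\delta)\le\widetilde P(\tau)+O(\delta)\le\ell(W,\tau)+O(\delta).$$
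Together with (11), this proves the theorem. ∎

## Appendix E: Superlevel sets and examples

### E.1 Compactness

Consider the linear VAE with $S\succ0$, where $\sigma^2$ is fixed or $k<n$. We show that every superlevel set of $\mathcal L$ is compact. Such a set is closed, and on it $\ell$ is bounded below.

If $\nu_1,\dots,\nu_n$ are the eigenvalues of $C$, then $-2\ell\ge\sum_j(\log\nu_j+\lambda_n/\nu_j)$. This confines the $\nu_j$ to a compact subinterval of $(0,\infty)$. When $k<n$, one of them is $\sigma^2$. Hence $(W,\tau)$ is bounded, and so is $\Gamma=\ell-\mathcal L$.

Next, $F(s)=\Delta(0,D,\Sigma)\le\Gamma$. A finite convex function with a unique minimizer has bounded sublevel sets, so $s$ and therefore $c$ are bounded.

Finally, Lemma 3(b) and compactness give $a_0>0$ such that $\Delta(\mu,D,\Sigma)-\Delta(0,D,\Sigma)\ge a_0$ for all unit $\mu$ and all relevant $(D,\Sigma)$. By convexity, this difference is at least $a_0\|\mu\|$ when $\|\mu\|\ge1$. Thus every $Ex_i$ is bounded. Since the data span $\mathbb R^n$, so is $E$. ∎

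In both examples below, $\sigma^2=1$ and the data are the four points $(\pm\sqrt{\lambda_1},\pm\sqrt{\lambda_2})$, so that $S=\operatorname{diag}(\lambda_1,\lambda_2)$.

### E.2 Proof of Proposition 1

Take $\lambda_1>\lambda_2>1$. Let $Z=\operatorname{diag}(1,-1)$, and let $\Pi$ swap the two latent coordinates. The bound is invariant under the linear isometry
$$(W,V,c)\mapsto(ZW\Pi,\ \Pi VZ,\ \Pi c).$$
By Appendix E.1, $\mathcal L$ attains a maximum on the fixed subspace of this map. The gradient at a fixed point lies in the fixed subspace, so this restricted maximizer is stationary in the full space. Its decoder has columns $(a,b)^\top$ and $(a,-b)^\top$.

Suppose that its gap were zero. By Lemma 3, $\Sigma=D$ would be diagonal, so $a^2=b^2$. We would also have $\nabla\ell=0$, that is, $SW=WM$. Each nonzero column would be an eigenvector of $S$, which forces $ab=0$. Hence $W=0$ and $\mathcal L=\ell(0)$.

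However, a decoder with small $a=b\ne0$, paired with its exact posterior, lies in the fixed subspace. It has $C=(1+2a^2)I$, and its value exceeds $\ell(0)$ because $\operatorname{tr}S>2$. This contradicts maximality. ∎

### E.3 Proof of Proposition 2

Put $\kappa=\alpha+(1-\alpha)/K\in(0,1]$. Choose $0<\lambda_2<1<\lambda_1$ with $(1-\kappa)\lambda_1<1$. Write $w\in\mathbb R^2$ for the decoder and $\varrho=\|(w,v,c)\|$. At $\varrho=0$, both the encoder and the posterior equal the prior, for every $b$. The expansions below are uniform over bounded $b$.

At a data point $x$, the error in the mean is $\mu=(vb-w)^\top x+O(\varrho^3)$, and $\Sigma=1+O(\varrho^2)$. The log weights are
$$a_j=-\mu\zeta_j+\tfrac c2(1-\zeta_j^2)+O\big(\varrho^2(1+\zeta_j^2)\big).$$
Put $\mathcal I=\mu^2+c^2/2$. Then $\operatorname{Var}a_j=\mathcal I+O(\varrho^3)$, and the formula for the Gaussian KL divergence gives $-\mathbb Ea_j=\mathcal I/2+O(\varrho^3)$. With bars denoting averages over $j$,
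$$\frac1\gamma\log\frac1K\sum_je^{\gamma a_j}=\bar a+\frac\gamma2\big(\overline{a^2}-\bar a^2\big)+O\big(\max_j|a_j|^3\big).$$
Taking expectations gives
$$\Delta=\tfrac12\big(1-\gamma(1-1/K)\big)\mathcal I+O(\varrho^3)=\tfrac\kappa2\mathcal I+O(\varrho^3).$$
Also, $\ell(w)-\ell(0)=\frac12w^\top(S-I)w+O(\varrho^4)$. Therefore
$$2(\mathcal L-\ell(0))=w^\top(S-I)w-\kappa(vb-w)^\top S(vb-w)-\tfrac\kappa2c^2+O(\varrho^3).$$
At $b=(0,1)^\top$, the quadratic part is
$$-\big(1-(1-\kappa)\lambda_1\big)w_1^2-(1-\lambda_2)w_2^2-\kappa\lambda_2(v-w_2)^2-\tfrac\kappa2c^2.$$
This form is negative definite in $(w,v,c)$, and it remains uniformly so for nearby $b$. Hence $(w,v,c)=0$ with $b=(0,1)^\top$ is a collapsed local maximum in all parameters, including $b$.

Since $\lambda_1>1$, the decoder $w=0$ is a strict saddle of $\ell$. With $b=(1,0)^\top$, the encoder can represent the exact posterior of the optimal decoder $w=(\sqrt{\lambda_1-1},0)^\top$, which gives a strictly larger value. The collapsed maximum is therefore not global. ∎
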